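# On the consistency of the kernel intensity estimator for Poisson point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholaquidis, Forzani, Llop and Moreno showed that the intensity of a Poisson process on a compact metric space can be estimated from independent replicates, with strong pointwise consistency, by averaging kernel estimators. We deduce their theorem in a few lines from the strong law of large numbers, by holding the smoothing parameter constant on long blocks of sample sizes. The proof uses only first moments, so it covers every point process with a continuous intensity. For Poisson processes, a separate short computation gives explicit smoothing parameters under a weaker condition than theirs.

## 1. Introduction

Point patterns are often observed many times over the same region: the weekly locations of crimes in a city, the yearly locations of forest fires, or the firing times of a neuron in repeated trials. The basic summary of such data is the intensity function. For Poisson patterns, the class intensities and the prior probabilities determine the Bayes classifier, so estimates of the intensities yield a classification rule.

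Kernel estimation of the intensity goes back to Diggle (1985). Diakhaby (2002) studies almost complete convergence of kernel estimators for a class of point processes, and van Lieshout (2019) obtains the asymptotic mean squared error for replicates in $\mathbb R^d$. Pawlak, Pabian and Rzepka (2023) prove consistency of a plug-in classifier for processes on an interval. The work closest to ours is Cholaquidis, Forzani, Llop and Moreno (2017), cited below as CFLM. Its Theorem 1 gives almost sure pointwise consistency on an arbitrary compact metric space. The argument conditions on the numbers of points, applies Hoeffding's inequality, removes the conditioning one replicate at a time, and selects the smoothing parameter through a lemma of Forzani, Fraiman and Llop (2012).

Our purpose is to prove that theorem without any of these steps. With a fixed smoothing parameter the estimator is an ordinary sample mean, and its limit is close to the intensity when the parameter is small. It is therefore enough to decrease the parameter slowly. The ingredients are classical. The strong law for a fixed test function is standard (see, for instance, equation (1) in Francisci and Vidyashankar, 2024), the bias is bounded as in CFLM, and the blocks are selected as in the usual proof of Egorov's theorem. Our contribution is the observation that these suffice.

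Section 2 fixes the notation. Section 3 states the theorem and a complement on explicit smoothing parameters. Section 4 compares the argument with that of CFLM, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Definitions and preliminary results

### 2.1. Point processes

Let $(S,\rho)$ be a compact metric space with more than one point, and let $\nu$ be a finite nonzero Borel measure on $S$. We write $B(\zeta,r)$ for the closed ball and
$$S_0=\{\zeta\in S:\ \nu(B(\zeta,r))>0\text{ for all }r>0\}$$
for the support of $\nu$. By separability, $S\setminus S_0$ is covered by countably many open balls of measure zero, so $\nu(S\setminus S_0)=0$.

A **point process** is a random finite subset $X$ of $S$ such that $N_A=\#(X\cap A)$ is a random variable for each Borel set $A$. It has **intensity** $\lambda$ if $\mathbb E N_A=\int_A\lambda\,d\nu$ for all such $A$. By linearity and monotone convergence, every Borel function $h\ge0$ then satisfies
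$$\mathbb E\sum_{\xi\in X}h(\xi)=\int_S h\lambda\,d\nu. \tag{1}$$
The process is **Poisson** if, in addition, the counts $N_A$ have Poisson distributions and are independent over disjoint sets.

### 2.2. The estimator

A **kernel** is a Borel function $k:[0,\infty)\to[0,\infty)$ such that, for some positive constants $k_0,k_1,a,b$,
$$k_0\,\mathbb I_{[0,a]}\le k\le k_1\,\mathbb I_{[0,b]}. \tag{2}$$
For $\zeta\in S_0$ and $\sigma>0$, put
$$w_{\zeta,\sigma}(\xi)=\frac{k(\rho(\zeta,\xi)/\sigma)}{\int_S k(\rho(\zeta,\theta)/\sigma)\,d\nu(\theta)}.$$
The denominator is finite and at least $k_0\,\nu(B(\zeta,a\sigma))>0$. Thus $w_{\zeta,\sigma}$ is a probability density with respect to $\nu$, and it vanishes outside $B(\zeta,b\sigma)$. Given point processes $X_1,X_2,\dots$, the estimator is
$$\hat\lambda_{m,\sigma}(\zeta)=\frac1m\sum_{j=1}^m\ \sum_{\xi\in X_j}w_{\zeta,\sigma}(\xi). \tag{3}$$
This is the estimator defined by equations (4) and (5) of CFLM, after cancelling the factor $\sigma^{-d}$ from numerator and denominator.

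## 3. Main Results

### 3.1. Consistency of the estimator of the intensity

**Theorem 1.** *Let $X_1,X_2,\dots$ be iid point processes on $S$ with continuous intensity $\lambda$, and let $k$ satisfy (2). For every $\zeta\in S_0$, and hence for $\nu$-almost every $\zeta\in S$, there is a nonrandom sequence of positive numbers $\sigma_m=\sigma_m(\zeta)\to0$ such that*
$$\lim_{m\to\infty}\big|\hat\lambda_{m,\sigma_m}(\zeta)-\lambda(\zeta)\big|=0\quad\text{a.s.} \tag{4}$$

**Remark 1.** This contains Theorem 1 of CFLM, which also assumes that the processes are Poisson and that $\lambda$ is positive. In their setting $\nu$ is automatically finite, because $\lambda$ is integrable and has a positive minimum on $S$. Their kernel exceeds $k_0>0$ on $[0,\operatorname{diam}(S)]$ and vanishes beyond that interval, so its continuity has to be understood on the interval. Such a kernel satisfies (2) with $a=b=\operatorname{diam}(S)$. Condition (2) also covers every nonnegative, compactly supported $k$ that is continuous everywhere and has $k(0)>0$.

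### 3.2. Explicit smoothing parameters for Poisson processes

Theorem 1, like the theorem of CFLM, asserts the existence of a sequence $\sigma_m$. The sequence built in our proof depends on the law of $X_1$, whereas the one in their proof does not. The following complement removes this dependence, and also the dependence on $\zeta$. It is not used to prove Theorem 1.

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that the processes are Poisson. Then (4) holds at $\zeta\in S_0$ for every nonrandom positive sequence such that*
$$\sigma_m\to0\qquad\text{and}\qquad\frac{m\,\nu(B(\zeta,a\sigma_m))}{\log m}\to\infty. \tag{5}$$
*Moreover, a single sequence, depending only on $(S,\rho,\nu)$ and $a$, satisfies (5) at every $\zeta\in S_0$.*

**Remark 2.** The proof in CFLM uses balls of measure at least $\log m/\sqrt m$, which is more than (5) requires. Their Remark 1 concerns sets $S\subset\mathbb R^d$ and measures for which $\nu(B(\zeta,r))\ge cr^d$ for some $c>0$ and all small $r$. It asks for $\sigma_m\to0$ and $m\sigma_m^{2d}/\log m\to\infty$. By Proposition 1, the exponent $2d$ can be replaced by $d$.

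## 4. Why is no concentration inequality needed for Theorem 1?

If $\sigma$ changes with every $m$, the summands in (3) form a triangular array and the strong law does not apply directly. CFLM therefore look for a summable bound on the probability of an error at each sample size. If $\sigma$ is constant on blocks, a single event controls the errors over a whole block. The strong law makes the probability of that event as small as we wish, provided that the block starts late enough. No rate of convergence is required.

This also avoids two steps in the arXiv version of CFLM that need repair. First, Hoeffding's inequality is applied conditionally on the numbers of points, but the sum is centered at its unconditional mean. Second, the conditioning is removed by moving expectations inside the function $u\mapsto e^{-c/u}$, which is concave only for $u\ge c/2$. Theorem 1 and Proposition 1 confirm that their conclusions hold.

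## 5. Conclusions

The strong pointwise consistency of the averaged kernel estimator follows from the continuity of the intensity and the law of large numbers. Neither the Poisson assumption nor a lower bound on the intensity is needed, so the theorem applies equally to Gibbs and Cox processes with continuous intensity. We use the Poisson assumption only to obtain the explicit range (5) of smoothing parameters.

## Appendix

**Proof of Theorem 1.** Fix $\zeta\in S_0$. For fixed $\sigma$, the estimator (3) is a mean of iid nonnegative random variables. By (1), their expectation is $\lambda_\sigma=\int_S w_{\zeta,\sigma}\lambda\,d\nu<\infty$. Since $w_{\zeta,\sigma}$ is a probability density on $B(\zeta,b\sigma)$ and $\lambda$ is continuous,
$$|\lambda_\sigma-\lambda(\zeta)|\le\sup_{\xi\in B(\zeta,b\sigma)}|\lambda(\xi)-\lambda(\zeta)|\longrightarrow0\qquad(\sigma\to0). \tag{6}$$

For each integer $\ell\ge1$, choose $s_\ell\in(0,1/\ell)$ with $|\lambda_{s_\ell}-\lambda(\zeta)|<1/\ell$. By the strong law, $\hat\lambda_{m,s_\ell}(\zeta)\to\lambda_{s_\ell}$ a.s. as $m\to\infty$. Hence, as $n\to\infty$, the events
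$$A_{\ell,n}=\big\{|\hat\lambda_{m,s_\ell}(\zeta)-\lambda(\zeta)|\ge1/\ell\ \text{ for some }m\ge n\big\}$$
decrease to a null event. We can therefore choose integers $n_1<n_2<\cdots$ with $\mathbb P(A_{\ell,n_\ell})\le2^{-\ell}$.

Set $\sigma_m=s_\ell$ for $n_\ell\le m<n_{\ell+1}$, and $\sigma_m=1$ for $m<n_1$. Then $\sigma_m\to0$. By the Borel–Cantelli lemma, almost surely only finitely many of the events $A_{\ell,n_\ell}$ occur. So, almost surely, for all large $\ell$,
$$|\hat\lambda_{m,\sigma_m}(\zeta)-\lambda(\zeta)|<1/\ell\qquad\text{whenever }n_\ell\le m<n_{\ell+1},$$
which proves (4). $\qquad\blacksquare$

**Proof of Proposition 1.** We use Chernoff's method, in the form that underlies the Bernstein inequality for Poisson integrals (see Reynaud-Bouret, 2003). For a Poisson process $X$ and a bounded Borel function $h$, Campbell's exponential formula (Kingman, 1993, Section 3.2) reads
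$$\mathbb E\exp\sum_{\xi\in X}h(\xi)=\exp\int_S(e^h-1)\lambda\,d\nu. \tag{7}$$
For simple $h$ this is a product of Poisson moment generating functions, and the general case follows by dominated convergence.

Write $w=w_{\zeta,\sigma_m}$, $\Delta_m=\hat\lambda_{m,\sigma_m}(\zeta)-\lambda_{\sigma_m}$ and $L=\max_S\lambda$. For $m\ge2$, put
$$c_m=\frac{k_1}{k_0\,\nu(B(\zeta,a\sigma_m))},\qquad \epsilon_m=\sqrt{\frac{c_m\log m}{m}},\qquad t=\frac{\log m}{\epsilon_m}.$$
By (2), $0\le w\le c_m$, and hence $\int_S w^2\,d\nu\le c_m$. By (5), $\epsilon_m\to0$, so $tw/m\le\epsilon_m\le1$ for large $m$. Using independence, (7), and the inequality $e^u-1-u\le u^2$ for $|u|\le1$, we get
$$\log\mathbb E\,e^{\pm t\Delta_m}=m\int_S\Big(e^{\pm tw/m}-1\mp\frac{tw}{m}\Big)\lambda\,d\nu\le\frac{Lt^2c_m}{m}=L\log m.$$
Markov's inequality now gives $\mathbb P\big(|\Delta_m|>(L+2)\epsilon_m\big)\le2m^{-2}$ for large $m$. By the Borel–Cantelli lemma $\Delta_m\to0$ a.s., and (4) follows from (6).

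For the last assertion, let $g(r)=\inf_{\zeta\in S_0}\nu(B(\zeta,r))$ for $r>0$. Cover $S_0$ by finitely many balls of radius $r/2$ centered in $S_0$. Each of them has positive measure, and every ball $B(\zeta,r)$ with $\zeta\in S_0$ contains one of them. Thus $g(r)>0$.

Let $\ell_m$ be the largest $\ell\in\{1,\dots,m\}$ with $g(a/\ell)\ge m^{-1/2}$, or $1$ if there is none. Every fixed $\ell$ qualifies for large $m$, so $\sigma_m=1/\ell_m\to0$. For large $m$ we also have $\nu(B(\zeta,a\sigma_m))\ge m^{-1/2}$ at every $\zeta\in S_0$, which gives (5). $\qquad\blacksquare$
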